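# Zero-Error Decoding of Generalized Sparse Regression Codes Beyond the Square-Root Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized sparse regression codes (GSPARC) superpose $K$ modulated columns of a dictionary built from mutually unbiased bases (MUB) or Gold codes. At length $N$, coherence arguments guarantee recovery of every message only up to $K\approx\sqrt N/2$. We show that the sub-block structure takes the codes far beyond this limit. For $N=2^n$, we construct at least $(1/2-o(1))N/\log N$ bases such that the code taking one QPSK modulated column from each has minimum distance $\sqrt2$, exactly as for $K=1$. No choice of more than $(1/2+o(1))N$ bases is uniquely decodable. We give an algebraic decoder which corrects every noise vector shorter than half the minimum distance, whereas match and decode fails on some noiseless codeword once $K\ge3\sqrt N$. Almost every choice of $N/\mathrm{polylog}\,N$ bases has the same minimum distance. For Gold codes, we obtain constant minimum distance with $K\ge N^{0.69}$.

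## I. Introduction

Sparse regression codes [1] transmit a sum of $K$ columns of a dictionary matrix, one from each of $K$ sub-blocks. Their theory was developed for random dictionaries. At short block lengths, deterministic dictionaries with small coherence are attractive, and Kerdock sequences were used for this purpose in [2].

Sinha and Pachai Kannu [3] built GSPARC from MUB [4] and Gold codes [5]. They considered sub-block structure encoding (SSE), as well as sub-block free encoding (SFE), which allows any $K$ columns. They introduced the greedy match and decode (MAD) algorithm and its parallel version (PMAD). For MUB with QPSK, they proved that MAD recovers every noiseless codeword when $K<(\sqrt N+1)/2$.

This is an instance of the square-root bottleneck of compressive sensing. Guarantees for much larger $K$ are known for *most* sparse signals [6], [7], but these do not exclude two messages sharing a codeword. Bourgain et al. [8] proved the restricted isometry property at sparsity $N^{1/2+\epsilon}$, for a very small $\epsilon$, using selected chirps in prime dimension. Integer signals can be recovered at higher sparsity with matrices designed for that purpose [9]. For the dictionaries of [3], we know of no published guarantee for all messages beyond $K=O(\sqrt N)$. For SFE, none is possible in general, because of the Dirac comb [10].

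In this paper, we ask how large $K$ can be before the SSE *code itself* loses its minimum distance. Our contributions are as follows.

We show that the parities of certain correlations of a MUB codeword form a word in the dual of a binary Goppa code. When that code has full redundancy, a lattice decoder followed by binary linear algebra recovers every message (Theorem 1).

We construct sets of $\Theta(N/\log N)$ bases with this property (Theorem 2). They give codes with the largest possible minimum distance. A variant has rate above $0.5$ bits per real channel use (bpcu), the operating rate of [3].

We show that almost all sets of $N/\mathrm{polylog}\,N$ bases have the property (Theorem 3), and that Gold dictionaries also pass the bottleneck (Theorem 4).

We show that MAD and PMAD cannot match these guarantees, and that our number of bases is optimal within a factor $O(\log N)$ (Theorem 5).

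The link between MUB and Barnes–Wall lattices is known [11], [12], and was applied to stabilizer rank in [13]. It separates codewords which are already known to be distinct. Our main work is to prove that they are distinct.

Section II describes the dictionary and Section III the decoder. Section IV selects the sub-blocks, and Section V gives the converse results. Section VI treats multi-user channels, and Section VII concludes.

## II. Encoding Procedure and Dictionary Matrix

Throughout, $N=2^n$ with $n\ge2$, and $\log$ has base 2. Let $\mathbb F$ be the field with $N$ elements and $\mathrm{Tr}$ its trace to $\mathbb F_2$. Fix a binary basis $\epsilon_1,\dots,\epsilon_n$ of $\mathbb F$, and write $x_1,\dots,x_n\in\{0,1\}$ for the coordinates of $x\in\mathbb F$.

Let $j=\sqrt{-1}$ and $\phi=1+j$. Then $\phi^2=2j$ and $\mathbb Z[j]/\phi=\mathbb F_2$. The units of $\mathbb Z[j]$ are the QPSK symbols $j^e$, and $j^e\equiv1+e\phi\pmod 2$.

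### A. Sub-block Structure Encoding

A message selects one unit norm column and one constellation symbol from each of $K$ disjoint sub-blocks. The codeword $\mathbf s$ is the sum of the modulated columns, and the receiver observes $\mathbf y=\mathbf s+\mathbf v$.

Let $d_{\min}$ be the least distance between the codewords of two distinct messages. It is zero if the encoder is not injective. With QPSK, changing one symbol from $1$ to $j$ shows that $d_{\min}\le\sqrt2$.

### B. Mutually Unbiased Bases

Put $Q(x)=\sum_{l,m}\mathrm{Tr}(\epsilon_l\epsilon_m)x_lx_m \bmod 4$, with traces read as integers in $\{0,1\}$. For $k\in\mathbb F$, the function $Q_k(x)=Q(\sqrt k\,x)$ satisfies
$$Q_k(x+x')=Q_k(x)+Q_k(x')+2\,\mathrm{Tr}(kxx')\pmod 4. \tag{1}$$
The basis $\mathbf U_k$ has the columns
$$\mathbf a_{k,b}(x)=N^{-1/2}j^{Q_k(x)}(-1)^{\mathrm{Tr}(bx)},\qquad b\in\mathbb F.$$
Up to ordering, these are the $N$ bases of [4] used in [3].

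### C. Lattice Structure

Let $\xi_l$ be the function $x\mapsto\phi x_l$. The Barnes–Wall lattice $\Lambda\subset\mathbb C^N$ is the $\mathbb Z[j]$-span of the products $\prod_{l\in T}\xi_l$, $T\subseteq\{1,\dots,n\}$. It is closed under pointwise multiplication, since $\xi_l^2=\phi\xi_l$.

We use two known facts. The minimum distance of $\Lambda$ is $\sqrt N$ [14]. Given a point at distance less than $\sqrt N/2$ from $\Lambda$, the nearest lattice point can be found in $O(N\log^2N)$ operations [15].

**Lemma 1.** *We have $\sqrt N\mathbf a_{k,b}\in\Lambda$ and $\sqrt N(j^e\mathbf a_{k,b}-\mathbf a_{k,0})\in\phi\Lambda$.*

*Proof.* Note that
$$j^{x_l}=1+j\xi_l,\qquad(-1)^{x_lx_m}=1+j\xi_l\xi_m,\qquad(-1)^{x_l}=1+j\phi\xi_l. \tag{2}$$
By (1), $j^{Q_k}$ is a product of factors of the first two kinds, so it lies in $\Lambda$. The third identity and $j=1+j\phi$ give $j^e(-1)^{\mathrm{Tr}(bx)}\in1+\phi\Lambda$. ∎

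### D. Parity of the Inner Products

The next lemma is a standard Gauss sum evaluation for Kerdock codes [16]. Its first part is the property of inner products conjectured in [3].

**Lemma 2.** *For $k\ne z$, the number $\phi^n\langle\mathbf a_{k,b},\mathbf a_{z,b'}\rangle$ is a unit of $\mathbb Z[j]$. Moreover,*
$$\phi^n\langle\mathbf a_{k,b}-\mathbf a_{k,0},\mathbf a_{z,0}\rangle\equiv\phi\,\mathrm{Tr}\Big(\frac{b^2}{z+k}\Big)\pmod 2.$$

*Proof.* Put $u=k+z$ and $q=Q_k-Q_z$, so that $q$ satisfies (1) with $u$ in place of $k$. Let $G_b=\sum_xj^{q(x)+2\mathrm{Tr}(bx)}$. Then $\langle\mathbf a_{k,b},\mathbf a_{z,b'}\rangle=G_{b+b'}/N$, and
$$|G_0|^2=\sum_{x'}j^{q(x')}\sum_x(-1)^{\mathrm{Tr}(uxx')}=N.$$
A Gaussian integer of squared modulus $2^n$ is a unit times $\phi^n$.

Since $q(x)+2\mathrm{Tr}(bx)=q(x+b/u)-q(b/u)$, we have $G_b=j^{-q(b/u)}G_0$. Taking $x'=x$ in (1) gives $q(x)\equiv\mathrm{Tr}(ux^2)\pmod 2$. Hence $q(b/u)\equiv\mathrm{Tr}(b^2/u)\pmod 2$, and both claims follow. ∎

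Define a linear map which correlates its input with one column from every basis:
$$(\Phi\mathbf s)(z)=\phi^n\langle\mathbf s,\mathbf a_{z,0}\rangle-\sqrt N\,\mathbf s(0),\qquad z\in\mathbb F.$$
Let $\delta_k$ be the binary indicator vector of $k$. Let $t_{k,b}(z)=\mathrm{Tr}(b^2/(z+k))$ for $z\ne k$, and $t_{k,b}(k)=0$. The vector $t_{k,b}$ is $\mathbb F_2$-linear in $b$. Using Lemma 2 for $z\ne k$, and $\phi^n\equiv0\pmod 2$ for $z=k$, we get
$$\Phi(j^e\mathbf a_{k,b})\equiv\delta_k\pmod\phi, \tag{3}$$
$$\Phi(j^e\mathbf a_{k,b}-\mathbf a_{k,0})\equiv\phi\,(e\delta_k+t_{k,b})\pmod 2. \tag{4}$$

## III. Decoding Algorithm

### A. Lattice and Parity Decoding

Let $S\subseteq\mathbb F$, and let $B$ be a binary subspace of $\mathbb F$. We call $(S,B)$ *admissible* if the map
$$(e_k,b_k)_{k\in S}\mapsto\sum_{k\in S}(e_k\delta_k+t_{k,b_k}) \tag{5}$$
is injective on $(\mathbb F_2\times B)^S$. Equivalently, a sum $\sum_{k\in S}t_{k,b_k}$ with $b_k\in B$ vanishes outside $S$ only if all $b_k$ are zero. We call $S$ admissible if $(S,\mathbb F)$ is. Subsets of admissible sets are admissible.

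Given an admissible pair and disjoint nonempty sets $S_1,\dots,S_K\subseteq S$, let the $m$th sub-block be $\{\mathbf a_{k,b}:k\in S_m,\ b\in B\}$. Put $\rho=\phi$ if every $S_m$ is a singleton, and $\rho=1$ otherwise.

**Algorithm 1: Lattice and Parity Decoding**

1. **Input:** The observation $\mathbf y$ and any fixed codeword $\mathbf s_0$.
2. **Denoise:** Decode $\sqrt N(\mathbf y-\mathbf s_0)/\rho$ to $\mathbf u\in\Lambda$. Set $\hat{\mathbf s}=\mathbf s_0+\rho\mathbf u/\sqrt N$.
3. **Detect bases:** Let $\mathcal K$ be the support of $\Phi\hat{\mathbf s}\bmod\phi$.
4. **Detect columns:** Reduce $\phi^{-1}\Phi(\hat{\mathbf s}-\sum_{k\in\mathcal K}\mathbf a_{k,0})$ modulo $\phi$. Invert (5) to get $e_k\in\{0,1\}$ and $b_k$ for $k\in\mathcal K$.
5. **Detect signs:** Let $f=\frac12\Phi(\hat{\mathbf s}-\sum_{k\in\mathcal K}j^{e_k}\mathbf a_{k,b_k})\bmod\phi$.
6. **Output:** The columns $\mathbf a_{k,b_k}$ and symbols $(-1)^{f(k)}j^{e_k}$, for $k\in\mathcal K$.

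Since $Q_z(x)=Q(\sqrt z\,x)$, evaluating $\Phi$ is a cyclic correlation on $\mathbb F\setminus\{0\}$ and takes $O(N\log N)$ operations. Step 4 uses at most $K(n+1)$ rows of a stored left inverse of (5). The total cost is $O(KN\log N+N\log^2N)$.

### B. Performance Guarantees

**Theorem 1.** *Let $(S,B)$ be admissible.*

*(a) With QPSK, Algorithm 1 recovers every message whenever $\|\mathbf v\|<|\rho|/2$. Thus $d_{\min}\ge1$, and $d_{\min}=\sqrt2$ if every $S_m$ is a singleton.*

*(b) Any set of columns $\mathbf a_{k,b}$ with $k\in S$ and $b\in B$, containing at most three from each basis, is linearly independent over $\mathbb C$.*

*Proof.* (a) By Lemma 1, $\sqrt N(\mathbf s-\mathbf s_0)/\rho$ lies in $\Lambda$. The input to Step 2 is at distance less than $\sqrt N/2$ from it, so $\hat{\mathbf s}=\mathbf s$.

Each basis contributes at most one column, so (3) shows that $\mathcal K$ is the set of active bases. By (4) and admissibility, Step 4 finds every active column and its symbol up to sign. The difference in Step 5 is therefore twice the sum of those transmitted modulated columns whose sign was missed. By (3), $f$ indicates exactly these columns.

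(b) If the labels used in $\mathbf U_k$ are $b,b',b''$, replace the three columns by
$$\mathbf a_{k,b},\qquad(\mathbf a_{k,b'}-\mathbf a_{k,b})/\phi,\qquad(\mathbf a_{k,b''}-\mathbf a_{k,b})/\phi.$$
Omit the later vectors if fewer labels are used. By (3) and (4), the images under $\Phi$ have entries in $\mathbb Z[j]$ and reduce modulo $\phi$ to $\delta_k$, $t_{k,b+b'}$ and $t_{k,b+b''}$.

The elements $b+b'$ and $b+b''$ are distinct and nonzero, hence independent over $\mathbb F_2$. By admissibility, the reductions for all $k$ together are independent. Some maximal minor is therefore nonzero modulo $\phi$, and so is nonzero. ∎

Two messages involve at most two columns from each basis. Part (b) thus gives unique decodability for *all* constellations which exclude zero, including the offset QPSK of [3].

## IV. Selection of the Sub-blocks

Restricted to $\mathbb F\setminus S$, the vectors $t_{k,b}$ with $k\in S$ span the dual of the binary Goppa code with polynomial $\prod_{k\in S}(z+k)$. So $S$ is admissible exactly when that code has redundancy $n|S|$.

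The Weil bound guarantees this up to $|S|\approx\sqrt N/2$ [17]. Beyond that point, Goppa codes can have smaller redundancy [18]. For example, let $n$ be even and let $S$ be the subfield of size $\sqrt N$. Then $\sum_{k\in S}1/(z+k)=1/(z^{\sqrt N}+z)$ has zero trace for all $z\notin S$. Hence $S$ has to be selected.

### A. Subspace Construction

We take $S$ to be a subspace. The Goppa code is then quasi-dyadic [19], and the next argument is related to the folding of such codes [20]. For a binary subspace $W$, let $P_W(x)=\prod_{w\in W}(x+w)$. This polynomial is additive, and its kernel is $W$.

**Lemma 3.** *Let $W$ have dimension $r\ge1$, and suppose the inverses of its nonzero elements span a binary space of dimension $d$. Then $S=P_W(\mathbb F)$ has $N/2^r$ elements, and $(S,B)$ is admissible for some $B$ of dimension $d$.*

*Proof.* The size of $S$ follows from the size of the kernel. The polynomial $P_S\circ P_W$ is monic of degree $N$ and vanishes on $\mathbb F$, so it equals $x^N+x$. Hence $P_W\circ P_S\circ P_W=P_W^N+P_W$, which gives $P_W\circ P_S=x^N+x$. By counting, $P_S$ maps $\mathbb F\setminus S$ onto $W\setminus\{0\}$.

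The derivative of $P_S$ is a nonzero constant $\gamma$, so
$$\sum_{k\in S}\frac1{z+k}=\frac{\gamma}{P_S(z)}. \tag{6}$$
Let $B_0$ consist of the $b$ with $\mathrm{Tr}(\gamma b^2/w)=0$ for all nonzero $w\in W$. It has dimension $n-d$. Let $B$ be a complement of $B_0$.

Consider the binary space of tuples $(b_k)\in B^S$ for which $\sum_kt_{k,b_k}$ vanishes outside $S$. The group $S$ acts on it by translating the index, and every orbit size is a power of 2. If the space is nonzero, its size is even, so it has a fixed point other than zero. Such a point is a constant tuple $b_k=b\ne0$. By (6), $b\in B_0$, a contradiction. ∎

**Theorem 2.**

*(a) If $r\ge1$ and $2^r+r-2\le n$, there is an admissible pair with $|S|=N/2^r$ and $\dim B=2^r-1$.*

*(b) Let $n$ be sufficiently large, and let $r$ be the least integer with $2^r\ge n+6\log n$. There is an admissible set with $|S|=N/2^r$.*

*Both can be found deterministically in $N\,\mathrm{poly}(n)$ operations.*

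*Proof.* Start with $W_0=\{0\}$. For $0\le i<r$, set $W_{i+1}=W_i\cup(x+W_i)$, choosing $x\notin W_i$ to maximize the dimension spanned by the inverses. Trying every $x$ has the stated cost. We apply Lemma 3 to $W_r$. Write $m=2^i$.

(a) Suppose the $m-1$ inverses from $W_i$ are independent, with span $E$. A choice $x\notin W_i$ destroys independence only if
$$\sum_{w\in T}\frac1{x+w}=u$$
for some nonempty $T\subseteq W_i$ and some $u\in E$. Clearing denominators gives a nonzero polynomial of degree at most $|T|$. Including the elements of $W_i$, at most $m+2^{m-1}\cdot m2^{m-1}$ choices are excluded.

For $m=1$, this number is $2<N$. For $m\ge2$, it is less than $m2^{2m-1}\le2^{2^r+r-2}\le N$. So independence is preserved at every step.

(b) We use the Weil bound in the following form [21]. For $u\ne0$ and nonempty $T\subseteq\mathbb F$,
$$\Big|\sum_{x\notin T}(-1)^{\mathrm{Tr}\left(\sum_{w\in T}u/(x+w)\right)}\Big|\le(2|T|-2)\sqrt N+1.$$
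Fix $u\ne0$. Expanding in characters, the number of $x\notin W_i$ with $\mathrm{Tr}(u/(x+w))=0$ for all $w\in W_i$ is at most $2^{-m}(N-m)+3m\sqrt N$.

Let $A_i$ count the nonzero $u$ with $\mathrm{Tr}(u/w)=0$ for all nonzero $w\in W_i$. Our choice of $x$ minimizes $A_{i+1}$. Put $\tau=n/2-r-1$. Averaging over $x$ and using $m\le N/4$ gives
$$A_{i+1}\le A_i\Big(2^{-m}+\frac{4m}{\sqrt N}\Big)\le A_i\,2^{1-\min(2^i,\tau)}.$$
Since $A_0<N$, we get $A_r=0$ provided that $\sum_{i<r}\min(2^i,\tau)\ge n+r$.

For large $n$, we have $r\le\log n+2$. If $2^{r-2}\le\tau$, the sum equals $\tau+2^{r-1}-1\ge n+3\log n-r-2$. Otherwise, it is at least $2\tau+n/8$. Both quantities are at least $n+r$ for large $n$. Hence the inverses span $\mathbb F$. ∎

Theorems 1 and 2 give the following QPSK codes.

**Corollary 1.** *Let $n$ be sufficiently large, and let $K_0$ be the size of the set in Theorem 2(b). Then $K_0>N/(2n+12\log n)$, and $K_0=(1-o(1))N/n$ along an infinite sequence of $n$.*

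*(a) For every $K\le K_0$, there are $K$ complete bases which, as sub-blocks, give $d_{\min}=\sqrt2$.*

*(b) For every $K\le K_0$, there is an SSE code with $d_{\min}\ge1$ carrying at least $K\big(2+\log(N^2/K)\big)-K(\log n+3)$ bits.*

*(c) For some $K=\Theta(N/n)$, there is an SSE code with $d_{\min}=\sqrt2$ carrying $N+K$ bits. Its rate exceeds $0.5$ bpcu.*

*Proof.* For the sequence, take the largest $n$ with $n+6\log n\le2^r$ for each $r$. For (a), use singletons $S_m$. For (b), use sets of size $2^{\lfloor\log(K_0/K)\rfloor}$, and recall that $r\le\log n+2$. For (c), use singletons and the largest $r$ allowed in Theorem 2(a). Each of the $N/2^r$ sub-blocks then carries $2^r+1$ bits. ∎

The first term in (b) bounds the bits carried by any QPSK SSE scheme on the full dictionary. The guarantee therefore costs a vanishing fraction of the rate.

*Example.* Let $N=64$, $\theta^6=\theta+1$ and $W=\mathrm{span}(1,\theta,\theta^2)$.

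| $w$ | $1/w$ |
|---|---|
| $1$ | $1$ |
| $\theta$ | $\theta^5+1$ |
| $\theta^2$ | $\theta^5+\theta^4+1$ |
| $\theta+1$ | $\theta^5+\theta^4+\theta^3+\theta^2+\theta$ |
| $\theta^2+1$ | $\theta^5+\theta^3+\theta+1$ |
| $\theta^2+\theta+1$ | $\theta^5+\theta^3+\theta^2$ |

These inverses span $\mathbb F$. The eight bases indexed by $P_W(\mathbb F)$ give a $(128,64)$ code with a $64\times512$ dictionary, $K=8$ and $d_{\min}=\sqrt2$. These are the dimensions of a code simulated in [3], where the coherence guarantee stops at $K=4$.

### B. Random Selection

We next use symmetry together with a dimension count, an approach inspired by the work of Kudekar et al. on erasure channels [22]. We state the first step generally, so that it also applies to Gold codes.

Consider any vectors $\delta_k$ and $t_{k,b}$ ($k,b\in\mathbb F$) in a binary space, with $t_{k,b}$ linear in $b$. A *relation* is a tuple $(e_k,b_k)_{k\in\mathbb F}$ with $\sum_k(e_k\delta_k+t_{k,b_k})=0$. Let $I_k(S)$ be the subspace of values $b_k$ taken by relations supported in $S\cup\{k\}$. A *$p$-random set* contains each element of $\mathbb F$ independently with probability $p$.

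**Lemma 4.** *Assume the following.*

1. *Translating the index preserves relations.*
2. *For some integer $c$ and every $\lambda\ne0$, moving each entry $(e,b)$ at $k$ to $(e,\lambda b)$ at $\lambda^ck$ preserves relations.*
3. *For some $b^*$, both $\{t_{k,b^*}\}_k$ and $\{\delta_k+t_{k,b^*}\}_k$ have rank at least $D$.*

*If $S$ is $p$-random and $pN<D/(32n(n+1))$, then $\Pr[I_k(S)\ne0]\le1/2$ for every $k$.*

*Proof.* By translation, the law of $I_k(S)$ does not depend on $k$. Suppose that $\Pr[I_0(S)\ne0]>1/2$.

The law of $I_0(S)$ is invariant under multiplication by nonzero scalars. A proper subspace $H$ of $\mathbb F$ contains less than half of the nonzero elements. Hence $\Pr[I_0(S)\not\subseteq H]>1/4$. The expected number of independent copies of $I_0(S)$ needed to span $\mathbb F$ is therefore at most $4n$.

Let $S^*$ be the union of $8n$ independent copies of $S$. By Markov's inequality, $I_0(S^*)=\mathbb F$ with probability at least $1/2$.

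Let $E$ be the span of all $\delta_l$ and $t_{l,b}$ with $l\in S^*$. For one value $e\in\{0,1\}$, we have $\Pr[e\delta_k+t_{k,b^*}\in E]\ge1/4$ at $k=0$, and hence at every $k$. Applying this to $D$ independent members of that family gives $\mathbb E\dim E\ge D/4$. But $\mathbb E\dim E\le(n+1)\,8npN<D/4$. ∎

**Theorem 3.** *There is an absolute constant $C$ such that, for large $n$ and $K\le N/n^C$, a uniformly random $K$-subset of $\mathbb F$ is admissible with probability at least $1-1/N$.*

*Proof.* The vectors of Section II satisfy Lemma 4 with $c=2$. Theorem 2(a) with $r=1$ supplies $D=N/2$. Let $\nu(p)=\Pr[I_0(S)\ne0]$ for a $p$-random $S$. Then $\nu(n^{-3})\le1/2$ for large $n$.

This event is increasing and depends only on $S\setminus\{0\}$. It is invariant under the transitive action of the multiplicative group on these $N-1$ coordinates. Every increasing event with such a transitive symmetry satisfies [23], [24]
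$$\nu'(p)\ge c_0\,\frac{\nu(p)(1-\nu(p))\ln(N-1)}{p\ln(1/p)},\qquad0<p\le\tfrac12,$$
with an absolute constant $c_0>0$.

Put $A=e^{3/c_0}$ and $p_1=n^{-3A}$. Either $\nu(p_1)=0$, or integrating the derivative of $\ln(\nu/(1-\nu))$ from $p_1$ to $n^{-3}$ gives $\nu(p_1)\le(N-1)^{-3}$.

A set $S$ is admissible if $I_k(S)=0$ for all $k\in S$. So a $p_1$-random set is inadmissible with probability at most $N(N-1)^{-3}$. For $K\le p_1N/2$, it has at least $K$ elements with probability at least $1/2$. Since admissibility passes to subsets, a uniform $K$-subset is inadmissible with probability at most $2N(N-1)^{-3}\le1/N$. Take $C=3A+1$. ∎

### C. Gold Codes

Let $n\ge5$ be odd, let $\gcd(h,n)=1$, and put
$$\mathbf g_{k,b}(x)=(-1)^{\mathrm{Tr}(kx^{2^h+1}+bx)}.$$
For $(k,b)\ne(0,0)$, the restrictions to $x\ne0$ are the Gold sequences of length $N-1$ and all their shifts. Normalize them to unit norm. For $k\ne0$, let sub-block $\mathbf G_k$ contain the $N$ columns with first index $k$. Let $F_n$ be the Fibonacci numbers, with $F_1=F_2=1$.

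**Theorem 4.** *There is a set $S\subseteq\mathbb F\setminus\{0\}$ with*
$$|S|\ge\frac{F_n-1}{66n(n+1)}-1$$
*such that the BPSK code with sub-blocks $\mathbf G_k$, $k\in S$, has $d_{\min}\ge\sqrt{3/2}$.*

The proof is in the Appendix. The bound is $N^{\alpha-o(1)}$, where $\alpha=\log\frac{1+\sqrt5}2\approx0.694$.

## V. Limits on the Sparsity Level

The sub-block structure is essential, as a Dirac comb shows. Let $n$ be even, let $k\ne z$, and let $M$ be the subfield of size $\sqrt N$ multiplied by $(k+z)^{-1/2}$. By (1), $Q_k-Q_z$ is additive on $M$, so it equals $2\mathrm{Tr}(b_0x)$ there for some $b_0$. With $M^\perp$ denoting the trace dual,
$$\sum_{b\in M^\perp}\mathbf a_{k,b}=j^{Q_k}\mathbf 1_M=\sum_{b\in M^\perp}\mathbf a_{z,b+b_0}.$$
Thus any two complete bases contain two supports of size $\sqrt N$ with the same sum.

For SSE, the bottleneck lies in the greedy decoder.

**Theorem 5.** *Consider QPSK SSE whose sub-blocks are any $K$ distinct complete bases $\mathbf U_k$.*

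*(a) If $N$ is sufficiently large and $K\ge3\sqrt N$, some noiseless codeword is decoded incorrectly by MAD, and by PMAD with any number of paths.*

*(b) If the encoder is injective, then $K(n+2)\le N(n/2+5)$.*

*Proof.* (a) MAD repeatedly selects the modulated column with the largest real correlation with the residual, subtracts it, and discards its sub-block. Each PMAD path prescribes the first selection and then runs MAD.

In each sub-block $i\in\{1,2\}$, fix a transmitted column $\mathbf c_i$ and a different column $\mathbf d_i$, called a decoy. Assign the remaining sub-blocks to the two decoys, at least $(K-3)/2$ to each.

In a sub-block $m$ assigned to $\mathbf d_i$, choose a column $\mathbf a$ uniformly and independently. By Lemma 2, it has a QPSK multiple $\mathbf c_m$ with $\langle\mathbf c_m,\mathbf d_i\rangle=\zeta/\sqrt N$. Here $\zeta=1$ for even $n$ and $\zeta=e^{j\pi/4}$ for odd $n$. Then $\mathbf c_m=\zeta\sqrt N\langle\mathbf d_i,\mathbf a\rangle\mathbf a$, so $\mathbb E\mathbf c_m=\zeta\mathbf d_i/\sqrt N$.

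The correlation of $\mathbf c_m$ with another transmitted column, or with the other decoy, therefore has modulus $N^{-1/2}$ and conditional mean of modulus at most $1/N$. Let $\mathbf s=\sum_m\mathbf c_m$ and
$$\eta=\frac2{\sqrt N}+\frac KN+\sqrt{\frac{2K\ln(2K)}N}=o\Big(\frac K{\sqrt N}\Big).$$
By Hoeffding's inequality, each of the $K+2$ inequalities
$$\mathrm{Re}\langle\mathbf s,\mathbf c_m\rangle\le1+\eta,\qquad\mathrm{Re}\langle\mathbf s,\mathbf d_i\rangle\ge\frac{K-3}{\sqrt{8N}}-\eta$$
fails with probability at most $1/(2K)$. Some message satisfies them all.

Since $K\ge3\sqrt N$, both decoys then beat every transmitted column by at least $0.05$ for large $N$. So MAD errs in its first selection. Subtracting one correct column changes correlations in other sub-blocks by at most $N^{-1/2}$, and leaves a decoy available. So every PMAD path errs in its first or second selection.

(b) For a uniform message, $\mathbf u=\sqrt N\mathbf s$ lies in $\Lambda$, and $\mathbb E|\mathbf u(x)|^2=K\le N$. Reveal its entries in order of increasing Hamming weight $w$ of $x$. From the basis of $\Lambda$, the earlier entries determine $\mathbf u(x)$ modulo $\phi^w$.

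On any coset of $\phi^w\mathbb Z[j]$,
$$\sum_ue^{-|u|^2/N}\le\big(1+\sqrt{\pi N/2^w}\big)^2\le8N/2^w.$$
By Gibbs' inequality, the conditional entropy of $\mathbf u(x)$ is at most $\log(8N/2^w)+\log e\le n-w+5$. The average weight is $n/2$, so $H(\mathbf u)\le N(n/2+5)$. Injectivity gives $H(\mathbf u)=K(n+2)$. ∎

## VI. Application to Multi-User Channels

Give each user of a multiple access channel one basis from an admissible set. By Corollary 1, $\Theta(N/\log N)$ users can each send $\log N+2$ bits in $N$ complex channel uses. The minimum distance at the receiver equals that of a single user. Hence, at fixed $N$, joint maximum likelihood decoding has the single-user error exponent as the noise variance tends to zero.

If the users have unknown nonzero channel gains, Theorem 1(b) still applies. The noiseless observation determines every selected column and every product of gain and symbol.

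## VII. Conclusions

We showed that SSE codes built from MUB keep their single sub-block minimum distance up to $K=\Theta(N/\log N)$, and can be decoded efficiently to half that distance. Both sub-block free encoding and the greedy decoders meet worst-case obstructions at order $\sqrt N$.

The largest number of complete bases giving an injective QPSK encoder lies between $(1/2-o(1))N/\log N$ and $(1/2+o(1))N$. We have not closed this gap, and admissibility is only known to be sufficient. Algorithm 1 is guaranteed against noise of bounded total norm, and we make no claim that it improves on PMAD at low signal-to-noise ratio.

## Appendix: Proof of Theorem 4

*Reduction.* The ring $R=\Lambda/\phi\Lambda$ equals $\mathbb F_2[\xi_1,\dots,\xi_n]/(\xi_1^2,\dots,\xi_n^2)$, an exterior algebra in characteristic 2. By (2), $\mathbf g_{k,b}$ lies in $\Lambda$, and its image in $R$ is
$$\psi_k=\prod_{l<m}(1+\omega_{lm}\xi_l\xi_m),\qquad\omega_{lm}=\mathrm{Tr}\big(k(\epsilon_l^{2^h}\epsilon_m+\epsilon_l\epsilon_m^{2^h})\big).$$
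Also by (2), $(\pm\mathbf g_{k,b}-\mathbf g_{k,0})/\phi$ lies in $\Lambda$ and has image $\ell_b\psi_k$, where $\ell_b=\sum_l\mathrm{Tr}(b\epsilon_l)\xi_l$.

Let $\bar R=R/(\xi_1\cdots\xi_n)$. We apply Lemma 4 in $\bar R$, with $t_{k,b}=\ell_b\psi_k$ and $\delta_k=0$.

*Symmetry.* Translation preserves relations because $\psi_{k+k'}=\psi_k\psi_{k'}$.

Extend scalars to $\mathbb F$, and put $X_i=\sum_l\epsilon_l^{2^i}\xi_l$ for $i$ modulo $n$. These form a basis of the linear forms, since the Moore matrix $(\epsilon_l^{2^i})$ is invertible. Expanding the traces gives
$$\ell_b=\sum_ib^{2^i}X_i,\qquad\sum_{l<m}\omega_{lm}\xi_l\xi_m=\sum_ik^{2^i}X_iX_{i+h}.$$

For linear forms $u_i,v_i$ in an exterior algebra, $\sum_iu_iv_i=\sum_{l<m}\omega_{lm}\xi_l\xi_m$ implies $\prod_i(1+u_iv_i)=\prod_{l<m}(1+\omega_{lm}\xi_l\xi_m)$. Indeed, this is a polynomial identity with integer coefficients in the coordinates of $u_i,v_i$, and over $\mathbb Q$ both sides are the exponential of the sum. Therefore
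$$\psi_k=\prod_{i=0}^{n-1}\big(1+k^{2^i}X_iX_{i+h}\big). \tag{7}$$
The automorphism $X_i\mapsto\lambda^{2^i}X_i$ preserves the top degree part. It gives the second condition of Lemma 4, with $c=2^h+1$.

*Rank.* The pairs $\{i,i+h\}$ are the edges of an $n$-cycle. The nonzero terms in the expansion of (7) correspond to its matchings. Different matchings carry different powers of $k$, with exponents in $[0,N-1]$, and these powers are independent functions on $\mathbb F$. So the $\mathbb F$-span of $\{\ell_1\psi_k\}_k$ contains $\ell_1\prod_{i\in M}X_iX_{i+h}$ for every matching $M$.

Exactly $F_n$ matchings avoid vertex 0. They are matchings of a path, so each is determined by its vertex set. Each corresponding vector has exactly one monomial containing $X_0$, and these monomials are distinct. Thus the rank is at least $F_n$. Rank is unchanged by extension of scalars, and passing to $\bar R$ lowers it by at most one. We may take $D=F_n-1$.

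*Selection.* Let $S'$ be $p$-random with $pN=D/(33n(n+1))$. The event $k\in S'$ is independent of $I_k(S')$. By Lemma 4, the expected number of $k\in S'$ with $I_k(S')=0$ is at least $pN/2$. Fix an outcome attaining this number, and let $S$ consist of these $k$, omitting zero. Then $S$ has the stated size, and
$$\sum_{k\in S}\ell_{b_k}\psi_k=0\text{ in }\bar R\quad\Longrightarrow\quad b_k=0\text{ for all }k\in S. \tag{8}$$

*Distance.* Let $\mathbf u\in\phi\Lambda$ be the difference of the unnormalized codewords of two messages, with the coordinate $x=0$ restored. The indicator of that coordinate is $\mathbf 1_0=\phi^{-n}\prod_l(\phi-\xi_l)$. A multiple $\beta\mathbf 1_0$ lies in $\Lambda$ exactly when $\beta\in\phi^n\mathbb Z[j]$, and its image in $\bar R$ is then zero.

Suppose $\mathbf u$ is a multiple of $\mathbf 1_0$. Reducing $\mathbf u/\phi$ and using (8) shows that the two messages select the same columns. Reducing $\mathbf u/2$ then gives $\sum_{k\in T}\psi_k=0$ in $\bar R$, where $T$ is the set of sub-blocks with different signs. Multiplying by $\ell_1$ and using (8) shows that $T$ is empty.

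For distinct messages, $\mathbf u$ is therefore not a multiple of $\mathbf 1_0$. Since $n$ is odd, $\sqrt{2N}\,\mathbf 1_0\in\phi\Lambda$. Subtract an integer multiple of this vector from the real vector $\mathbf u$, so that $|\mathbf u(0)|\le\sqrt{N/2}$. The result is a nonzero point of $\phi\Lambda$, and has squared norm at least $2N$. Hence $\sum_{x\ne0}\mathbf u(x)^2\ge3N/2$. Dividing by $N-1$ completes the proof. ∎
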